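# Derivative-free conjugate gradient iterations for monotone equations: the critical parameter 3/2 and the exact steplength bound near it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng, Xiao and Hu joined two modified Polak–Ribière–Polyak directions into a family with a real parameter $\lambda$. We ask which members solve monotone equations with positive steplengths and no projection step. For $\lambda\le 3/2$, no choice of positive steplengths solves the equation given by a plane rotation. For $\lambda>3/2$, a small constant steplength solves every solvable Lipschitz monotone equation, with last-iterate residual $o(k^{-1/2})$. The main result is the exact convergence region near the critical value. There is an absolute constant $\lambda_0>3/2$, which we do not compute, such that for $\lambda\le\lambda_0$ the constant steplength $\alpha>0$ works for all solvable $L$-Lipschitz monotone equations if and only if $(\lambda\alpha L)^2<6\lambda-9$. Some upper restriction on $\lambda$ is necessary.

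*MSC:* 65H10, 47H05

*Keywords:* Conjugate gradient method; Monotone equations; Exact steplength bound; Global convergence

## 1. Introduction

Our subject is the system

$$g(x)=0,\qquad x\in\mathbb R^n, \tag{1.1}$$

where $g:\mathbb R^n\to\mathbb R^n$ is Lipschitz continuous and monotone, that is, $(g(x)-g(y))^T(x-y)\ge0$ for all $x,y$. Only values of $g$ are used.

Cheng, Xiao and Hu [4] introduced the DF-SDCG method for general nonlinear systems. Its direction is an affine combination of the three-term direction of [15] ($\lambda=0$) and the two-term direction of [2] ($\lambda=1$). They test $\lambda=0,\frac12,1$, and their theory treats all bounded parameter sequences alike. Their convergence theorem allows limit points at which $g^TJg=0$, where $J$ is the Jacobian. For a skew-symmetric linear mapping every point is of this kind.

For monotone systems, conjugate gradient directions are usually combined with the hyperplane projection of Solodov and Svaiter [14]; see [3,7] and, for recent work, [6]. This costs at least two evaluations of $g$ per iteration. The proofs use essentially only descent and boundedness of the direction, so they also fail to distinguish between values of $\lambda$.

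One evaluation suffices for Popov's optimistic method and its relatives [8,9,11], whose last iterate has residual $O(k^{-1/2})$ [1,5]. The critical role of the optimism weight $1/2$ is known; see [10] for a sharp result on matrix games. Exact steplength bounds are more delicate. Shehu [13] settles the bound for monotone inclusions. For equations, [12] gives the exact bound $1/(\sqrt3L)$ for the reflected gradient method on affine mappings and lists the nonlinear case as open. These recursions are linear in the values of $g$, whereas the coefficients of a conjugate gradient direction depend nonlinearly on those values.

We ask for which $\lambda$, and which steplengths, the direction of [4] solves (1.1) by itself. The answer to the first question is $\lambda>3/2$, which lies beyond both parent methods. For $\lambda$ close enough to $3/2$ we also answer the second exactly: a constant steplength works on the whole nonlinear class precisely when

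$$\alpha L<\frac{\sqrt{6\lambda-9}}{\lambda}. \tag{1.2}$$

We know of no earlier exact steplength bound for a conjugate gradient iteration on this class.

Section 2 states the iteration. Section 3 proves convergence. Section 4 uses a single test problem to show that the conditions are sharp.

We write $\|\cdot\|$ for the Euclidean norm, $g_k=g(x_k)$, $r_k=\|g_k\|$ and $y_k=g_{k+1}-g_k$. The orthogonal projector onto $g_k^\perp$ is $P_k$.

## 2. Algorithm

The direction of [4] is $d_0=-g_0$ and, for $k\ge1$,

$$d_k=-(1+\lambda\theta_k)g_k+\beta_kd_{k-1}-(1-\lambda)\eta_ky_{k-1}, \tag{2.1}$$

where

$$\beta_k=\frac{g_k^Ty_{k-1}}{r_{k-1}^2},\qquad \theta_k=\beta_k\frac{g_k^Td_{k-1}}{r_k^2},\qquad \eta_k=\frac{g_k^Td_{k-1}}{r_{k-1}^2}.$$

Put

$$c=\lambda-1,\quad \varepsilon=2\lambda-3,\quad w_k=d_k+g_k,\quad e_k=-\eta_k,\quad \tau_k=\frac{g_k^Ty_{k-1}}{r_k^2},\quad A_k=e_k(c-\lambda\tau_k).$$

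Then $\theta_k=-e_k\tau_k$ and $g_k^Tw_k=0$. Consequently $e_k=1-y_{k-1}^Td_{k-1}/r_{k-1}^2$, and (2.1) takes the two forms

$$w_k=P_k(\beta_kd_{k-1}-ce_ky_{k-1})=P_k\big(\beta_kw_{k-1}+(\beta_k-ce_k)y_{k-1}\big), \tag{2.2}$$

$$w_k+A_kg_k=ce_kg_{k-1}+\beta_kd_{k-1}. \tag{2.3}$$

**Algorithm 2.1.**

*Step 1.* Choose $x_0\in\mathbb R^n$, $\lambda\in\mathbb R$ and $\alpha>0$. Put $k=0$.

*Step 2.* Stop if $g_k=0$. Otherwise form $d_k$ as above.

*Step 3.* Put $x_{k+1}=x_k+\alpha d_k$, increase $k$ by one and return to Step 2.

**Remark.** (1) The line search of [4] may also step along $-d_k$. All our results concern positive steplengths.

(2) For $t>0$, replacing $(g,\alpha)$ by $(tg,\alpha/t)$ leaves the iterates unchanged.

(3) For short steps, Lemma 3.1 below gives $d_k\approx-g_k-cP_ky_{k-1}$. This resembles an optimistic step with weight $c$, which suggests the critical value $\lambda=3/2$. The bound (1.2) depends on the projector and on the terms omitted here.

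## 3. Convergence analysis

Throughout this section $\lambda>3/2$ and $g_0\ne0$, except that Lemma 3.3 allows any $\lambda$.

**Assumption 3.1.** The mapping $g$ is monotone and $L$-Lipschitz on $\mathbb R^n$, and it has a zero.

Set $\delta=1.01\,\alpha L$ and $\mu=\lambda\delta$. We begin with the size of the coefficients.

**Lemma 3.1.** *Suppose that Assumption 3.1 holds and $\mu\le1/20$. Then for all $k\ge 0$,*

$$r_k>0,\qquad \|w_k\|\le1.04\mu r_k,\qquad \|y_k\|\le\delta r_k.$$

*For $k\ge1$, the numbers $|\beta_k|$, $|\tau_k|$ and $|e_k-1|$ are at most $1.04\delta$, and*

$$w_k=-cP_ky_{k-1}+v_k,\qquad \|v_k\|\le2.2\mu\|y_{k-1}\|. \tag{3.1}$$

**Proof.** We have $\delta<1/30$ and $w_0=0$. Suppose that $r_{k-1}>0$ and $\|w_{k-1}\|\le1.04\mu r_{k-1}$. Since $w_{k-1}\perp g_{k-1}$, we get $\|d_{k-1}\|\le1.01r_{k-1}$. Hence $\|y_{k-1}\|\le\delta r_{k-1}$ and $|r_k/r_{k-1}-1|\le\delta$.

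The bounds on $\beta_k,\tau_k,e_k$ follow from the Cauchy–Schwarz inequality, as does $|\beta_k|\le1.04\|y_{k-1}\|/r_{k-1}$. By (2.2),

$$v_k=P_k\big(\beta_kw_{k-1}+(\beta_k-c(e_k-1))y_{k-1}\big),$$

so $\|v_k\|\le(1.04^2+1.04)\mu\|y_{k-1}\|$. Finally, $\|w_k\|\le\lambda\|y_{k-1}\|\le1.04\mu r_k$, which closes the induction. $\square$

The next lemma shows that the iteration implicitly performs relaxed projections of the type used in [14]. They act on an auxiliary sequence, which depends on future coefficients and is never computed.

**Lemma 3.2.** *Under the hypotheses of Lemma 3.1, put $A_0=c$ and*

$$N_k=\alpha(1+\beta_{k+1}+\beta_{k+1}\beta_{k+2}+\cdots),\qquad z_k=x_k+N_k(w_k+A_kg_k),$$

$$b_k=N_kA_k,\qquad h_k=N_k+b_k-ce_{k+1}N_{k+1}.$$

*Then every zero $x^*$ of $g$ satisfies*

$$b_kr_k\le\|z_k-x^*\|,\qquad \|z_{k+1}-x^*\|^2\le\|z_k-x^*\|^2-h_k(2b_k-h_k)r_k^2. \tag{3.2}$$

*Moreover,*

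$$|b_k-c\alpha|\le4\mu\alpha,\qquad |h_k-\alpha|\le8\mu\alpha,\qquad |2b_k-h_k-\varepsilon\alpha|\le8\mu\alpha. \tag{3.3}$$

*If $\sum r_k^2<\infty$, then $\{x_k\}$ converges to a zero of $g$.*

**Proof.** By Lemma 3.1 the series converges, $|N_k-\alpha|\le1.1\delta\alpha\le\mu\alpha$, and $|A_k-c|\le2.2\mu$. These bounds give $|b_k-c\alpha|\le4\mu\alpha$ and $|ce_{k+1}N_{k+1}-c\alpha|\le3\mu\alpha$, and hence (3.3).

From $N_k=\alpha+\beta_{k+1}N_{k+1}$ and (2.3),

$$z_{k+1}-z_k=\alpha d_k+N_{k+1}(ce_{k+1}g_k+\beta_{k+1}d_k)-N_k\big(d_k+(1+A_k)g_k\big)=-h_kg_k.$$

Monotonicity gives $g_k^T(z_k-x^*)\ge g_k^T(z_k-x_k)=b_kr_k^2$. Since $h_k>0$, both parts of (3.2) follow.

Suppose that $\sum r_k^2<\infty$. By (3.2) and (3.3), $\|z_k-x^*\|$ converges for every zero $x^*$. Also $z_k-x_k\to0$. Thus $\{x_k\}$ has a limit point, and that point is a zero. Taking it as $x^*$ proves convergence. $\square$

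We shall compare general trajectories with those of the rotation $g(x)=ix$ on $\mathbb C=\mathbb R^2$, which satisfies Assumption 3.1 with $L=1$. For this mapping $w_k=is_kg_k$ with $s_k$ real and $s_0=0$. Write $R_k=r_{k+1}^2/r_k^2$.

**Lemma 3.3.** *Let $g(x)=ix$, $\lambda\in\mathbb R$, $\alpha>0$ and $u_k=\alpha(1+s_k^2)-s_k$. Then*

$$R_k=(1-\alpha s_k)^2+\alpha^2=\frac{1+u_k^2}{1+s_k^2}, \tag{3.4}$$

$$s_{k+1}=\alpha\Big(\frac{\lambda}{R_k}-1-s_k^2\Big)=(u_k+s_k)\frac{\lambda-1-u_k^2}{1+u_k^2}. \tag{3.5}$$

**Proof.** By rotation and scaling, take $g_k=1$. Then $d_k=-1+is_k$, $y_k=i\alpha d_k$ and $g_{k+1}=\zeta:=1-\alpha s_k-i\alpha$. This gives (3.4). Direct calculation shows that

$$e_{k+1}=1,\qquad \beta_{k+1}=\alpha u_k,\qquad \operatorname{Im}(\bar\zeta d_k)=-u_k,\qquad \operatorname{Im}(\bar\zeta y_k)=-\alpha.$$

Thus (2.2) gives $R_ks_{k+1}=\alpha(c-u_k^2)$. Together with (3.4), this is (3.5). $\square$

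Define

$$\alpha_*=\frac{\sqrt{6\lambda-9}}{\lambda},\qquad c_*=\frac\lambda3,\qquad s_*=c_*\alpha_*,\qquad \beta_*=\alpha_*s_*=2-\frac3\lambda.$$

If $\alpha=\alpha_*$ and $s_k=s_*$, Lemma 3.3 gives $R_k=1$ and $s_{k+1}=s_*$. We call this the *neutral orbit*. On it,

$$y_k=(-\beta_*-i\alpha_*)g_k=(\beta_*-i\alpha_*)g_{k+1},\qquad d_{k+1}=(1-\beta_*-i\alpha_*)d_k.$$

It follows that $\beta_{k+1}=\tau_{k+1}=\beta_*$, $e_{k+1}=1$, $A_{k+1}=1-c$, and

$$w_k=-c_*P_ky_k,\qquad w_{k+1}=-c_*P_{k+1}y_k,\qquad d_{k+1}=(1-\beta_*)d_k-y_k. \tag{3.6}$$

Our first theorem covers every $\lambda>3/2$. Its last-iterate argument adapts the potential used for Popov's method in [1,5].

**Theorem 3.1.** *Suppose that Assumption 3.1 holds, $\lambda>3/2$ and $\alpha L\le(2\lambda-3)/(50\lambda^2)$. Then Algorithm 2.1 converges to a zero of $g$. Moreover $r_k=o(k^{-1/2})$, and for every zero $x^*$,*

$$r_k\le\frac{2\|x_0-x^*\|}{\alpha\sqrt{(2\lambda-3)(k+1)}}.$$

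**Proof.** Here $\mu\le\varepsilon/(49\lambda)<1/20$. By (3.3), $h_k\ge0.6\alpha$ and $2b_k-h_k\ge\frac89\varepsilon\alpha$. Also $\|z_0-x^*\|\le1.06\|x_0-x^*\|$. Summing (3.2) gives

$$\sum_{k\ge0}r_k^2\le\frac{3\|x_0-x^*\|^2}{\varepsilon\alpha^2}, \tag{3.7}$$

and Lemma 3.2 yields convergence.

Put $y_{-1}=v_0=0$ and $\tau_0=0$, and define

$$p_k=x_k-c\alpha y_{k-1},\qquad E_k=g(p_k)-g_k,\qquad Y_k^2=\|y_k\|^2+\|y_{k-1}\|^2.$$

Then $\|E_k\|\le\mu\|y_{k-1}\|$. By (3.1),

$$p_{k+1}-p_k=-\alpha(1-c\tau_k)(g_k+cy_k+f_k),\qquad f_k=\frac{c^2\tau_ky_k-v_k}{1-c\tau_k},$$

where $1-c\tau_k\ge0.948$ and $\|f_k\|\le2\lambda\mu Y_k$. Let $U_k=g(p_{k+1})-g(p_k)=y_k+E_{k+1}-E_k$. Monotonicity gives $U_k^T(g_k+cy_k+f_k)\le0$. Therefore

$$\begin{aligned}\|g(p_{k+1})\|^2-\|g(p_k)\|^2&=U_k^T(2g_k+y_k+E_k+E_{k+1})\\&\le U_k^T(-\varepsilon y_k+E_k+E_{k+1}-2f_k)\\&\le-\varepsilon\|y_k\|^2+\big(2\varepsilon+1.1(2+4\lambda)\big)\mu Y_k^2.\end{aligned}$$

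The coefficient of $Y_k^2$ is at most $10\lambda\mu\le\varepsilon/4$. Hence $V_k=\|g(p_k)\|^2+\frac\varepsilon4\|y_{k-1}\|^2$ is nonincreasing. Lemma 3.1 gives $0.99r_k^2\le V_k\le1.01r_k^2$. The stated bound now follows from (3.7). Since $V_k$ is nonincreasing and summable, $kV_k\to0$. $\square$

We now prove the main result: near $\lambda=3/2$, convergence persists for all steplengths below that of the neutral orbit.

**Theorem 3.2.** *There are absolute constants $\lambda_0\in(3/2,2]$ and $C_0$ with the following property. If Assumption 3.1 holds, $3/2<\lambda\le\lambda_0$ and $\alpha L<\alpha_*$, then Algorithm 2.1 converges to a zero of $g$, and every zero $x^*$ satisfies*

$$\sum_{k\ge0}r_k^2\le\frac{C_0\|x_0-x^*\|^2}{\alpha^2(\alpha_*^2-\alpha^2L^2)}. \tag{3.8}$$

The decrease in (3.2) vanishes on the neutral orbit, so errors must be estimated in proportion to the distance from that orbit. We measure this distance by three nonnegative quantities. Two of them contribute to the decrease. The third works against it, and we control it by applying Assumption 3.1 at points off the trajectory.

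**Proof.** By Remark (2) in Section 2, we may assume that $\alpha=\alpha_*$ and that $g$ is $\ell$-Lipschitz with $\ell<1$. Taking $\lambda_0$ close to $3/2$ makes $\alpha$ as small as required, and Lemmas 3.1 and 3.2 apply with $L=1$.

All constants $C$, and all constants in $O(\cdot)$, are absolute. In particular they do not depend on $\lambda,\ell,g,n$ or the number of iterations. Note that $\beta_*$, $c-\frac12$ and $c_*-\frac12$ are $O(\alpha^2)$, and that $r_{k+1}/r_k=1+O(\alpha)$.

*Step 1: coordinates around the neutral orbit.* Define

$$\xi_k=(q_k,\sigma_k,\omega_k,m_k)=r_k^{-2}\big(\|y_k\|^2,\ \|w_k\|^2,\ w_k^Ty_k,\ d_k^Ty_k\big).$$

Let $\xi_*$ be its value on the neutral orbit, where $m_k=0$. Put $\Delta_k=\|\xi_k-\xi_*\|$. A hat will denote the difference between a quantity and its value on that orbit.

Since $g_k^Tw_k=0$ and $g_k^Ty_k=(\omega_k-m_k)r_k^2$, the vector $\xi_k$ determines the Gram matrix of $g_k/r_k$, $w_k/r_k$, $y_k/r_k$. In particular,

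$$R_k=1+q_k+2\omega_k-2m_k,\quad \beta_{k+1}=q_k+\omega_k-m_k,\quad e_{k+1}=1-m_k,\quad \tau_{k+1}=\beta_{k+1}/R_k.$$

Writing $\beta=\beta_{k+1}$ and $t=\beta-ce_{k+1}$, we obtain from (2.2)

$$\sigma_{k+1}=\frac{\beta^2\sigma_k+2\beta t\omega_k+t^2q_k}{R_k}-\frac{\beta^2(\omega_k+t)^2}{R_k^2}.$$

Every function $F$ of $\xi_k$ used below is rational, with first and second derivatives bounded on a fixed ball about $0$, uniformly in $\lambda$. Both $\xi_k$ and $\xi_*$ are $O(\alpha)$, so

$$F(\xi_k)-F(\xi_*)=\nabla F(0)^T(\xi_k-\xi_*)+O(\alpha\Delta_k)=O(\Delta_k). \tag{3.9}$$

The three nonnegative quantities are $m_k$, $l_k$ and $j_k$, where

$$l_k=\alpha^2(1+\sigma_k)-q_k,\qquad D_k=w_k+c_*P_ky_k,$$

$$j_k=\frac{\|D_k\|^2}{r_k^2}=\sigma_k+2c_*\omega_k+c_*^2\big(q_k-(\omega_k-m_k)^2\big).$$

Monotonicity gives $m_k\ge0$, and Lipschitz continuity gives $l_k\ge(1-\ell^2)\alpha^2$. All three vanish on the neutral orbit. By (3.9), with errors $O(\alpha\Delta_k)$,

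$$l_k=-\hat q_k,\qquad \hat\sigma_{k+1}=\tfrac14\hat q_k,\qquad j_k=\hat\sigma_k+\hat\omega_k+\tfrac14\hat q_k,\qquad \hat A_{k+1}=m_k-\tfrac32(\hat q_k+\hat\omega_k). \tag{3.10}$$

Hence for $k\ge1$, with errors $O(\alpha(\Delta_{k-1}+\Delta_k))$,

$$\hat q_k=-l_k,\qquad \hat\sigma_k=-\tfrac14l_{k-1},\qquad \hat\omega_k=j_k+\tfrac14(l_k+l_{k-1}). \tag{3.11}$$

Fix $K\ge1$. For a scalar sequence $\{a_k\}$ write $\langle a_k\rangle=\sum_{k=1}^Ka_kr_k^2$, and set

$$\Theta=\alpha\big(\langle\Delta_k\rangle+r_0^2+r_K^2\big).$$

If $a_k=O(\Delta_k)$, then $\langle a_{k\pm1}\rangle=\langle a_k\rangle+O(\Theta)$, because $\Delta_k=O(\alpha)$ and consecutive weights have ratio $1+O(\alpha)$. We use this index shift freely.

From (3.11), $\langle\Delta_k\rangle\le C\langle m_k+l_k+j_k\rangle+C\Theta$. For small $\alpha$ this implies

$$\Theta\le C\alpha\big(\langle m_k+l_k+j_k\rangle+r_0^2+r_K^2\big). \tag{3.12}$$

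Equations (3.10) and (3.11) also give

$$\langle\hat A_k\rangle=\langle m_k+\tfrac34l_k-\tfrac32j_k\rangle+O(\Theta). \tag{3.13}$$

*Step 2: the total decrease.* Let $\nu_k=N_k/\alpha-1/(1-\beta_*)$. Then $\nu_k=O(\alpha)$ and

$$\nu_k=\hat\beta_{k+1}N_{k+1}/\alpha+\beta_*\nu_{k+1}.$$

Thus $|\nu_k|\le C\Delta_k+\beta_*|\nu_{k+1}|$. Summing with weights $r_k^2$ and absorbing the last term gives $\alpha\langle|\nu_k|\rangle=O(\Theta)$. An index shift then gives $\langle\nu_{k+1}-\nu_k\rangle=O(\Theta)$.

Since $A_k=1-c+\hat A_k$, we have the identity

$$2b_k-h_k=N_k\hat A_k+c\alpha(\nu_{k+1}-\nu_k)-cm_kN_{k+1}.$$

Both $h_k/\alpha$ and $N_k/\alpha$ equal $1+O(\alpha)$. Therefore (3.13) yields

$$\alpha^{-2}\langle h_k(2b_k-h_k)\rangle=\langle\tfrac12m_k+\tfrac34l_k-\tfrac32j_k\rangle+O(\Theta). \tag{3.14}$$

*Step 3: estimates involving $D_k$.* For $k\ge1$ put

$$\Gamma_k=(\Delta_{k-1}+\Delta_k)r_k^2,\qquad \rho_k=d_k-(1-\beta_*)d_{k-1}+y_{k-1}.$$

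After division by $r_k^2$, the quantities $\|D_k\|^2$, $y_k^TD_k$ and $d_k^TD_k$ are functions of $\xi_k$, and $\|\rho_k\|^2$ is a function of $\xi_{k-1}$. All four vanish at $\xi_*$ by (3.6). Thus (3.9) gives

$$\|D_k\|^2+|y_k^TD_k|+|d_k^TD_k|+\|\rho_k\|^2=O(\Gamma_k). \tag{3.15}$$

Substitute $w_{k-1}=D_{k-1}-c_*P_{k-1}y_{k-1}$ into (2.2) and use $P_kg_{k-1}=-P_ky_{k-1}$. We get

$$w_k=\beta_kP_kD_{k-1}-\chi_kP_ky_{k-1},\qquad \chi_k=ce_k-\beta_k+c_*\beta_k(1+\omega_{k-1}-m_{k-1}).$$

By (3.6), $\chi_k=c_*$ on the neutral orbit. Hence $\hat\chi_k=O(\Delta_{k-1})$ and

$$D_k=c_*P_k(y_k-y_{k-1})+\beta_kP_kD_{k-1}-\hat\chi_kP_ky_{k-1}.$$

Take the inner product with $D_k$, which is orthogonal to $g_k$. Since $\beta_k=O(\alpha)$ and $\|y_{k-1}\|=O(\alpha r_k)$,

$$D_k^T(y_k-y_{k-1})=2j_kr_k^2+O(\alpha\Gamma_k). \tag{3.16}$$

By (3.15) and (3.16), $y_{k-1}^TD_k=O(\Gamma_k)$. The definition of $\rho_k$ then gives

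$$d_{k-1}^TD_k=O(\Gamma_k). \tag{3.17}$$

*Step 4: control of $j_k$.* In this proof let

$$p_k=x_k+4\alpha D_k,\qquad E_k=g(p_k)-g_k,$$

so that $\|E_k\|\le4\alpha\|D_k\|$. We apply Assumption 3.1 to three pairs of points.

Lipschitz continuity at $p_k,x_{k-1}$ gives $\|y_{k-1}+E_k\|^2\le\alpha^2\|d_{k-1}+4D_k\|^2$. By (3.15) and (3.17),

$$E_k^Ty_{k-1}\le\tfrac12l_{k-1}r_{k-1}^2+C\alpha^2\Gamma_k.$$

Monotonicity at $x_{k+1},p_k$ gives $(y_k-E_k)^T(d_k-4D_k)\ge0$, and so $E_k^Td_k\le C\Gamma_k$. Also $|E_k^T\rho_k|\le C\alpha\Gamma_k$. Now $0<\beta_*=O(\alpha^2)$ and

$$(1-\beta_*)(d_{k-1}-d_k)=y_{k-1}+\beta_*d_k-\rho_k.$$

The last three estimates therefore imply

$$E_k^T(d_{k-1}-d_k)\le\tfrac12l_{k-1}r_{k-1}^2+C\alpha\Gamma_k. \tag{3.18}$$

Finally, monotonicity at $p_{k+1},p_k$ gives

$$\begin{aligned}0&\le(y_k+E_{k+1}-E_k)^T\big(d_k+4(D_{k+1}-D_k)\big)\\&=m_kr_k^2+4y_k^T(D_{k+1}-D_k)+(E_{k+1}-E_k)^Td_k+O(\alpha\Gamma_{k+1}).\end{aligned}$$

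Sum by parts over $1\le k\le K$. The boundary terms are $O(\alpha^2(r_0^2+r_K^2))$, so

$$4\sum_{k=1}^KD_k^T(y_k-y_{k-1})\le\langle m_k\rangle+\sum_{k=1}^KE_k^T(d_{k-1}-d_k)+C\Theta.$$

With (3.16) and (3.18), this becomes

$$8\langle j_k\rangle\le\langle m_k\rangle+\tfrac12\langle l_k\rangle+C\Theta. \tag{3.19}$$

*Step 5: conclusion.* By (3.19), the right side of (3.14) is at least

$$\langle\tfrac14m_k+\tfrac58l_k+\tfrac12j_k\rangle-C\Theta.$$

For small $\alpha$, (3.12) shows that this is at least $\frac18\langle l_k\rangle-C\alpha(r_0^2+r_K^2)$. Summing (3.2) gives

$$\|z_{K+1}-x^*\|^2+\frac{(1-\ell^2)\alpha^4}{8}\sum_{k=1}^Kr_k^2\le\|z_1-x^*\|^2+C\alpha^3(r_0^2+r_K^2).$$

By (3.2) and (3.3), $\alpha r_K\le C\|z_{K+1}-x^*\|$. So for small $\alpha$ the term containing $r_K$ on the right is absorbed by the first term on the left. Both $r_0$ and $\|z_1-x^*\|$ are $O(\|x_0-x^*\|)$. Letting $K\to\infty$, we obtain

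$$\sum_{k\ge0}r_k^2\le\frac{C\|x_0-x^*\|^2}{(1-\ell^2)\alpha_*^4}.$$

Lemma 3.2 gives convergence, and undoing the scaling gives (3.8). $\square$

## 4. An exact test problem

We now run the iteration on the rotation, where Lemma 3.3 describes it exactly. That lemma concerns a single step. It therefore remains valid with $\alpha_k$ and $\lambda_{k+1}$ in place of $\alpha$ and $\lambda$ when these vary with $k$.

**Theorem 4.1.** *Let $g(x)=ix$ and $x_0\ne0$. Then $r_k\ge r_0$ for all $k$ in each of the following cases:*

*(i) the parameters satisfy $\lambda_k\le3/2$ and the steplengths $\alpha_k>0$ are arbitrary;*

*(ii) $\lambda\in(3/2,2]$ is constant and $\alpha=\alpha_*$.*

**Proof.** (i) Let $S_k=\max\{s_k,0\}$ and $\phi(t)=\log(1+t^2)$. We show by induction that $S_{k+1}\le1$ and

$$\log R_k\ge2\phi(S_{k+1})-2\phi(S_k). \tag{4.1}$$

Since $S_0=0$, summing (4.1) then proves the claim.

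*Case I: $s_{k+1}\le0$.* By (3.4), $R_k\ge1/(1+S_k^2)$ for either sign of $s_k$. This gives (4.1).

*Case II: $s_{k+1}>0$ and $s_k<0$.* By (3.4) and (3.5), $1+\alpha_k^2\le R_k<3/2$ and $s_{k+1}\le\alpha_k/2<1$. Hence $(1+s_{k+1}^2)^2\le1+\alpha_k^2\le R_k$.

*Case III: $s_{k+1}>0$ and $0\le s_k\le1$.* Since $u_k+s_k>0$, (3.5) forces $u_k^2<1/2$ and $s_{k+1}\le(u_k+s_k)/2\le1$. The function $\phi$ is convex on $[-1,1]$ and increasing on $[0,1]$. Thus $2\phi(s_{k+1})\le\phi(u_k)+\phi(s_k)$. As $\log R_k=\phi(u_k)-\phi(s_k)$, (4.1) follows.

(ii) Put $a_k=\alpha s_k$. For any constant $\alpha$ and $\lambda$, Lemma 3.3 reads

$$R_k=(1-a_k)^2+\alpha^2,\qquad a_{k+1}=\alpha^2(\lambda/R_k-1)-a_k^2,\qquad a_0=0. \tag{4.2}$$

Here $\lambda\alpha^2=3\beta_*$ and $0<\beta_*\le1/2$. Suppose that $a_k\le\beta_*$, and let $t=2-a_k-\beta_*\ge1$. Then

$$R_k=1+(\beta_*-a_k)t\ge1,\qquad \beta_*-a_{k+1}=(\beta_*-a_k)\Big(\frac{3\beta_*t}{R_k}-\beta_*-a_k\Big).$$

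The last factor is clearly nonnegative if $a_k\le-\beta_*$. Otherwise it is nonnegative because

$$(\beta_*+a_k)R_k/t\le(\beta_*+a_k)(1+\beta_*-a_k)\le2\beta_*+\beta_*^2\le3\beta_*.$$

By induction, $a_k\le\beta_*$ and $R_k\ge1$ for all $k$. $\square$

Say that $(\lambda,\alpha)$, with $\alpha>0$, is *convergent for $L$* if Algorithm 2.1 stops at or converges to a zero for every $n$, every $x_0$ and every $g$ satisfying Assumption 3.1 with constant $L>0$.

**Corollary 4.1.** *(i) There is an $\alpha>0$ such that $(\lambda,\alpha)$ is convergent for $L$ if and only if $\lambda>3/2$.*

*(ii) For $\lambda\le\lambda_0$, the pair $(\lambda,\alpha)$ is convergent for $L$ if and only if $(\lambda\alpha L)^2<6\lambda-9$.*

**Proof.** Sufficiency is Theorems 3.1 and 3.2. If $\lambda\le3/2$, the iteration fails on $g(x)=iLx$ by Theorem 4.1(i) and scaling. If $3/2<\lambda\le\lambda_0$ and $\alpha L\ge\alpha_*$, it fails on the $L$-Lipschitz mapping $g(x)=i(\alpha_*/\alpha)x$ by Theorem 4.1(ii). $\square$

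**Remark.** An upper restriction on $\lambda$ in Corollary 4.1(ii) is necessary. Take $\lambda=4$, $\alpha^2=1/3$ and $g(x)=ix$, so that $(\lambda\alpha L)^2=16/3<15=6\lambda-9$. Then (4.2) gives $a_1=2/3$, $a_2=20/9$ and $a_3<-4$. Whenever $a_k\le-1$, we have $R_k>4$ and $a_{k+1}\le-1$. Hence $r_k\to\infty$.

The largest interval of $\lambda$ on which (1.2) is exact, and the convergence region beyond that interval, remain to be determined.
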